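# A short convergence proof for the generalized Newton method for absolute value equations associated with circular cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Miao, Yang and Hu for the generalized Newton method applied to the square system $Ax+B|x|=b$ over a product of circular cones. If $\sigma_{\min}(A)>\sigma_{\max}(B)$, the method is well defined and locally quadratically convergent. If $A+BV$ is nonsingular and $\|(A+BV)^{-1}B\|<1/2$ for every generalized Jacobian $V$ of $|\cdot|$, it converges from every starting point, both linearly and quadratically. Both rates follow from one inequality, whose quadratic part is proved by differentiating along a single curve. No Jacobian is computed and no semismoothness theorem is used. The inequality has explicit constants, and so it also gives a radius of quadratic convergence.

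*Keywords:* Absolute value equations; Circular cone; Generalized Newton method; Quadratic convergence

## 1. Introduction

We consider the absolute value equation associated with circular cones (CCAVE),

$$Ax+B|x|=b, \tag{1}$$

where $A,B\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $x=(x_1,\dots,x_r)\in\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_r}=\mathbb R^n$. For $\theta\in(0,\pi/2)$, the underlying cone is $\mathcal L_\theta=\mathcal L_\theta^{n_1}\times\cdots\times\mathcal L_\theta^{n_r}$, with

$$\mathcal L_\theta^{n_i}=\{(x_{i1},x_{i2})\in\mathbb R\times\mathbb R^{n_i-1}:\ \|x_{i2}\|\le x_{i1}\tan\theta\}.$$

The absolute value is $|x|=x_++x_-$, where $x_+$ is the projection of $x$ onto $\mathcal L_\theta$ and $x_-$ is that of $-x$ onto the dual cone $\mathcal L_\theta^*$. Vector norms are Euclidean and matrix norms are spectral.

If all $n_i=1$, then (1) is the standard absolute value equation of Rohn [16]. Mangasarian [12] introduced a generalized Newton method for this case with $B=-I$. Hu, Huang and Zhang [11] extended it to second-order cones, where $\theta=\pi/4$. Miao, Yang and Hu [13] treated circular cones. They showed that (1) is equivalent to a complementarity problem. After a study of the generalized Jacobian of $|\cdot|$, they proved that for $m=n$ the method is well defined if $\sigma_{\min}(A)>\sigma_{\max}(B)$, and that under suitable conditions it is globally linearly and locally quadratically convergent.

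The closest later work is that of Armijo, Bello-Cruz and Haeser [2], which extends [4]. It proves global linear convergence for projection equations over any closed convex cone, using homogeneity, eigenvalue bounds and Clarke's mean value theorem. The quadratic rate needs more. It is usually deduced, following Qi and Sun [15], from strong semismoothness of the projection. For circular cones this property has been approached through the differential theory of spectral functions [6,18], and through a reduction to the corresponding theorem for symmetric cones [3]. One can also apply the calculus of semismooth and piecewise smooth maps [9], with a separate treatment of the axis and the vertex.

In this paper these tools are replaced by a direct proof of the inequality

$$\big\||y|-Vy\big\|\le\min\Big\{2\|x-y\|,\ \frac{3\|x-y\|^2}{\delta(y)}\Big\}\qquad (x,y\in\mathbb R^n,\ V\in\partial|x|), \tag{2}$$

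where $\delta(y)>0$ is given in (7). The idea is that, within a block, $|\cdot|$ is piecewise linear on each plane through the axis and commutes with rotations about the axis. One curve uses both facts. We never need to know what $V$ is, or where $|\cdot|$ fails to be differentiable.

Our contribution is this proof of the quadratic bound in (2). The linear bound and the Newton error identity follow Mangasarian [12], and the derivation of $Vx=|x|$ from homogeneity is as in [2]. Differentiation along group orbits is a known way of finding Hessians of smooth spectral functions [8, Section 5].

Only the opening part of [13] was available to us, and it does not display the constants in its convergence conditions. We have therefore not compared our hypothesis with theirs verbatim. Remark 4.1 shows that ours is implied by the customary norm conditions for this method.

Section 2 collects the facts needed about $|\cdot|$. Section 3 proves (2), and Section 4 deduces the convergence theorem. Section 5 shows by example that global convergence needs more than $\sigma_{\min}(A)>\sigma_{\max}(B)$.

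## 2. Preliminaries

The dual cone is $\mathcal L_\theta^*=\mathcal L_{\pi/2-\theta}$ [17]. Moreau's decomposition theorem [14] states that

$$x=p-q,\quad p\in\mathcal L_\theta,\quad q\in\mathcal L_\theta^*,\quad\langle p,q\rangle=0
\quad\Longleftrightarrow\quad p=x_+,\quad q=x_-. \tag{3}$$

In particular, $|\cdot|$ is nonexpansive, because

$$\|x-y\|^2-\big\||x|-|y|\big\|^2=4\langle x_+,y_-\rangle+4\langle y_+,x_-\rangle\ge0. \tag{4}$$

The absolute value acts block by block, and on a one-dimensional block it is the usual one. To describe it on the other blocks, define the rotation $R$ and the planar map $\varphi$ by

$$R=\begin{bmatrix}\sin\theta&-\cos\theta\\ \cos\theta&\sin\theta\end{bmatrix},\qquad \varphi(\xi)=R^T\operatorname{abs}(R\xi)\quad(\xi\in\mathbb R^2),$$

where $\operatorname{abs}$ is the componentwise absolute value. Clearly $\varphi$ is nonexpansive and $\varphi(t,0)=(|t|,0)$. For a block $x=(t,v)$, put

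$$(\lambda_1(x),\lambda_2(x))=R\,(t,\|v\|).$$

The next lemma is a normalized form of the spectral factorization in [17].

**Lemma 2.1.** *Consider one block of dimension at least two. If $\alpha\ge0$ and $(\hat t,\hat\alpha)=\varphi(t,\alpha)$, then*

$$|(t,\alpha w)|=(\hat t,\hat\alpha w)\quad\text{for every unit vector } w. \tag{5}$$

**Proof.** Put $x=(t,\alpha w)$ and $\lambda_j=\lambda_j(x)$. The vectors $u_1=(\sin\theta,-w\cos\theta)\in\mathcal L_\theta^*$ and $u_2=(\cos\theta,w\sin\theta)\in\mathcal L_\theta$ are orthogonal, and $x=\lambda_1u_1+\lambda_2u_2$. The claim is that $|x|=|\lambda_1|u_1+|\lambda_2|u_2$.

If $\lambda_1\ge0$, then $x\in\mathcal L_\theta$, $\lambda_2\ge0$ and $|x|=x$. If $\lambda_2\le0$, then $-x\in\mathcal L_\theta^*$, $\lambda_1\le0$ and $|x|=-x$. Otherwise (3) gives $x_+=\lambda_2u_2$ and $x_-=-\lambda_1u_1$. $\square$

For completeness we record the equivalence theorem of [13], which is not needed later.

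**Theorem 2.1.** *Let $M=A+B$ and $P=B-A$. Then $x\mapsto(x_+,x_-)$ is a bijection from the solutions of (1) onto the solutions of*

$$Mp+Pq=b,\qquad p\in\mathcal L_\theta,\quad q\in\mathcal L_\theta^*,\quad\langle p,q\rangle=0. \tag{6}$$

*Every pair $M,P\in\mathbb R^{m\times n}$ arises in this way.*

**Proof.** Use (3) and the identity $Ax+B|x|=Mx_++Px_-$. Given $M$ and $P$, take $A=(M-P)/2$ and $B=(M+P)/2$. $\square$

## 3. The generalized Jacobian of the absolute value function

Clarke's generalized Jacobian $\partial|x|$ is the convex hull of all limits of Jacobians of $|\cdot|$ at points of differentiability tending to $x$. Since $|\cdot|$ is Lipschitz, this set is nonempty and compact [7, Section 2.6].

For $y\ne0$, define

$$\delta(y)=\text{the least nonzero number among }\ |\lambda_1(y_i)|,\ |\lambda_2(y_i)|,\ \|y_{i2}\|\quad(1\le i\le r). \tag{7}$$

Here $\|y_{i2}\|=0$ if $n_i=1$. We set $\delta(0)=\infty$ and $1/\infty=0$.

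**Lemma 3.1.** *For all $x,y\in\mathbb R^n$ and $V\in\partial|x|$, we have $\|V\|\le1$ and $Vx=|x|$, and inequality (2) holds.*

**Proof.** Fix $y$. Each assertion is preserved by limits in $(x,V)$ and by convex combinations in $V$. We may therefore assume that $|\cdot|$ is differentiable at $x$ with Jacobian $V$. Put $\varepsilon=\|x-y\|$.

*The linear bound.* By (4), $\|V\|\le1$. Differentiating $|sx|=s|x|$ at $s=1$ gives $Vx=|x|$. Hence

$$\big\||y|-Vy\big\|=\big\||y|-|x|-V(y-x)\big\|\le2\varepsilon .$$

*The quadratic bound.* The matrix $V$ is block diagonal and $\delta(y)\le\delta(y_i)$. So it suffices to treat one block and add the resulting bounds. The case $y=0$ is trivial, and for $\varepsilon\ge\delta(y)$ the linear bound suffices. Assume then that $y\neq0$ and $\varepsilon<\delta(y)$. In dimension one, $x$ and $y$ now have the same sign, so $Vy=|y|$. In higher dimensions write

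$$x=(t,\alpha w),\qquad y=(\tau,\beta z),\qquad \alpha,\beta\ge0,\quad\|w\|=\|z\|=1,$$

choosing $z=w$ if $\beta=0$. Let $(\hat t,\hat\alpha)=\varphi(t,\alpha)$ and $(\hat\tau,\hat\beta)=\varphi(\tau,\beta)$.

Since $R$ is a rotation and $\|(t,\alpha)-(\tau,\beta)\|\le\varepsilon<\delta(y)$, each nonzero $\lambda_j(y)$ has the same sign as $\lambda_j(x)$. Thus $\varphi(t+s\tau,\alpha+s\beta)=\varphi(t,\alpha)+s\varphi(\tau,\beta)$ for $s\ge0$. By (5), for $0\le s<1$,

$$\big|\big(t+s\tau,\ (\alpha+s\beta)w_s\big)\big|=\big(\hat t+s\hat\tau,\ (\hat\alpha+s\hat\beta)w_s\big),\qquad w_s=\frac{w+sz}{\|w+sz\|}.$$

The curve inside the absolute value starts at $x$. The derivative of $w_s$ at $s=0$ is $d=z-cw$, where $c=\langle w,z\rangle$. Differentiating from the right at $s=0$ gives

$$V(\tau,\ \beta w+\alpha d)=(\hat\tau,\ \hat\beta w+\hat\alpha d). \tag{8}$$

Now $y=(\tau,\beta z)$, $|y|=(\hat\tau,\hat\beta z)$ and $z=cw+d$. Therefore (8) says that $|y|-Vy=(0,\hat h)-V(0,h)$, where

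$$h=(\beta-\alpha)d-\beta(1-c)w,\qquad \hat h=(\hat\beta-\hat\alpha)d-\hat\beta(1-c)w .$$

If $\beta=0$, then $d=0$ and $c=1$, so $h=\hat h=0$. Otherwise $\|\alpha w-\beta z\|\le\varepsilon<\delta(y)\le\beta$, which forces $c>0$. As $\beta\|d\|$ is the distance from $\beta z$ to the line $\mathbb Rw$, we obtain

$$\|d\|\le\varepsilon/\beta,\qquad 0\le 1-c\le1-c^2=\|d\|^2\le\varepsilon^2/\beta^2 .$$

Also $|\beta-\alpha|\le\varepsilon$. Since $\varphi$ is nonexpansive and $\varphi(\tau,0)=(|\tau|,0)$, we have $|\hat\beta-\hat\alpha|\le\varepsilon$ and $|\hat\beta|\le\beta$. Thus each of $h$ and $\hat h$ is a sum of two orthogonal vectors of norm at most $\varepsilon^2/\beta$. It follows that

$$\big\||y|-Vy\big\|\le\|\hat h\|+\|h\|\le\frac{2\sqrt2\,\varepsilon^2}{\beta}\le\frac{3\varepsilon^2}{\delta(y)}.\qquad\square$$

## 4. The generalized Newton method and its convergence

Let $m=n$. A Newton step for (1) solves

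$$(A+BV_k)(x^{k+1}-x^k)=b-Ax^k-B|x^k|,\qquad V_k\in\partial|x^k|.$$

Since $V_kx^k=|x^k|$, the method takes the following form.

**Algorithm 4.1.** Choose $x^0\in\mathbb R^n$. For $k=0,1,\dots$, choose any $V_k\in\partial|x^k|$ and solve

$$(A+BV_k)x^{k+1}=b. \tag{9}$$

Let $\mathcal V=\bigcup_x\partial|x|$. By homogeneity, the Jacobian at a point $x$ of differentiability is also the Jacobian at $sx$ for every $s>0$. Hence $\mathcal V=\partial|0|$, which is compact. We call the method *well defined* if $A+BV$ is nonsingular for all $V\in\mathcal V$. In that case we put

$$\kappa=\max_{V\in\mathcal V}\|(A+BV)^{-1}B\|.$$

**Theorem 4.1.** *Let $m=n$ and $b\in\mathbb R^n$.*

*(a) Suppose that $\sigma_{\min}(A)>\sigma_{\max}(B)$ or, more generally, that $A$ is nonsingular and $\gamma:=\|A^{-1}B\|<1$. Then (1) has a unique solution, the method is well defined, and $\kappa\le\gamma/(1-\gamma)$.*

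*(b) If the method is well defined and $x^*$ solves (1), then for all $k$,*

$$\|x^{k+1}-x^*\|\le\min\Big\{2\kappa\|x^k-x^*\|,\ \frac{3\kappa}{\delta(x^*)}\|x^k-x^*\|^2\Big\}. \tag{10}$$

*In particular, $x^k\to x^*$ Q-quadratically whenever $3\kappa\|x^0-x^*\|<\delta(x^*)$.*

*(c) Suppose that the method is well defined and that $\|(A+BV)^{-1}B\|<1/2$ for all $V\in\mathcal V$. Then (1) has a unique solution $x^*$. From every starting point, $x^k\to x^*$ Q-linearly with factor $2\kappa<1$, and also Q-quadratically.*

**Proof.** (a) Put $C=A^{-1}B$. By (4), the map $x\mapsto A^{-1}b-C|x|$ is a contraction, so (1) has exactly one solution. For $V\in\mathcal V$ and any $u$, we have $\|(I+CV)u\|\ge(1-\gamma)\|u\|$. Thus $A+BV=A(I+CV)$ is nonsingular, and $(A+BV)^{-1}B=(I+CV)^{-1}C$ has norm at most $\gamma/(1-\gamma)$.

(b) By (1) and (9),

$$(A+BV_k)(x^{k+1}-x^*)=B\big(|x^*|-V_kx^*\big).$$

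Applying (2) with $x=x^k$ and $y=x^*$ gives (10). If $\eta:=3\kappa\|x^0-x^*\|/\delta(x^*)<1$, induction gives $\|x^k-x^*\|\le\eta^k\|x^0-x^*\|$. So $x^k\to x^*$, and the rate is quadratic by (10).

(c) Here $2\kappa<1$. For $k\ge1$, two consecutive instances of (9) give

$$(A+BV_k)(x^{k+1}-x^k)=b-Ax^k-B|x^k|=B\big(V_{k-1}x^k-|x^k|\big).$$

By (2), $\|x^{k+1}-x^k\|\le2\kappa\|x^k-x^{k-1}\|$, so the sequence converges. The middle expression has norm at most $2\|B\|\,\|x^k-x^{k-1}\|\to0$, so the limit solves (1). By (10), the sequence converges to every solution at the stated rates. Hence the solution is unique. $\square$

**Remark 4.1.** The hypothesis of (c) holds if every $A+BV$ is nonsingular with $\|(A+BV)^{-1}\|\,\|B\|<1/2$. By (a), it also holds if $\|A^{-1}B\|<1/3$, and in particular if $\sigma_{\min}(A)>3\sigma_{\max}(B)$. It therefore covers the circular cone versions of the conditions

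- $\|(A+BV)^{-1}\|\,\|B\|<1/3$ for all $V$, from [12];
- $\|A^{-1}\|\,\|B\|<1/4$, from [1,12];
- $\|A^{-1}\|\,\|B\|<1/3$, from [5].

The projection equation $x_++Tx=b$ of [2,4] is (1) with $A=T+\frac12I$ and $B=\frac12I$. Here $A+BV=T+\frac12(I+V)$, so their condition $\|T^{-1}\|<1/2$ gives $2\kappa\le\|T^{-1}\|/(1-\|T^{-1}\|)<1$. This recovers their linear rate for circular cones.

**Remark 4.2.** For local quadratic convergence to a solution $x^*$, it is enough that $A+BV$ be nonsingular for all $V\in\partial|x^*|$. Indeed, $\partial|\cdot|$ is bounded and has closed graph [7, Section 2.6]. So the inverses $(A+BV)^{-1}$, $V\in\partial|x|$, exist and are uniformly bounded for $x$ in a ball about $x^*$. The proof of (b) applies in that ball.

## 5. A numerical example

The singular value condition in (a) does not by itself give global convergence. The following example is an instance of a cyclic construction of Griewank, Bernt, Radons and Streubel [10]. Take $r=3$, $n_1=n_2=n_3=1$ and

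$$A=I,\qquad Bx=-\tfrac23(x_3,x_1,x_2),\qquad b=(35,35,35).$$

Then $\sigma_{\min}(A)=1>2/3=\sigma_{\max}(B)$. Substitution in (9), with $V_k=\operatorname{diag}(\operatorname{sign}x^k)$, shows that the method has the cycle

$$(-3,33,57)\ \to\ (57,-3,33)\ \to\ (33,57,-3)\ \to\ (-3,33,57).$$

A further hypothesis, such as that of Theorem 4.1(c), is therefore needed for convergence from every starting point.
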